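# Tight Bounds on the Cost of Qualitative Utility in Decision Trees of Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is lost by maximizing the qualitative expected utility of Giang and Shenoy when outcomes follow ordinary, non-infinitesimal probabilities. Consider a finite tree in which $D\ge1$ decisions, each with at most $m$ options, alternate with chance nodes. Utilities lie in $[0,1]$, and $r$ is one minus the optimal expected utility. Rate the prizes by their rounded log-odds. At each chance node, let the disbelief in an outcome be the order of magnitude of the waiting time for it in an independent record of observations. We prove that the qualitatively optimal plan then has expected loss at most $Cr(\ln(e/r))^{D-1}$, where $C$ depends only on $D$, $m$ and the base of the scale. No rule that assigns disbeliefs without seeing the prizes has a smaller exponent, even if it is randomized and knows all the probabilities. For $r\le1/2$, we also find, up to an additive constant, the smallest difference in log-odds that qualitative values can reliably detect.

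## 1 Introduction

This paper asks how good a qualitative decision is when it is judged by quantitative standards.

Giang and Shenoy [11] axiomatized a utility theory for Spohn's disbelief functions [19]. They offered it as a compromise between expected utility, which needs precise numbers, and rules such as maximin, which ignore likelihood. The compromise is attractive to the extent that qualitative utility approximates expected utility. The usual argument for this reads a degree of disbelief as the number of leading zeros of a probability. That argument is sound for infinitesimal probabilities. With a fixed base it breaks down, because many unlikely outcomes can together be likely. Darwiche and Goldszmidt [4] studied such discrepancies in diagnosis and named decision making as a problem for further work.

We give a tight worst-case answer for decision trees with a fixed number $D\ge1$ of decisions on each path and at most $m$ options at each decision. Utilities are scaled to $[0,1]$. The *risk* of a plan is one minus its expected utility. Let $r$ be the least possible risk, and let $\hat r$ be the true risk of the plan chosen by qualitative backward induction. Throughout, beliefs are assessed without reference to the prizes.

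1. No deterministic assessment has a useful guarantee. Already for $D=1$, one can have $r$ arbitrarily close to $0$ and $\hat r$ arbitrarily close to $1$.

2. Suppose the decision maker keeps only the number of digits of the waiting time for each outcome, using independent records at different chance nodes, and rates prizes by rounded log-odds. Then, however large the tree,
$$\mathbb E\,\hat r\le C\,r\,(\ln(e/r))^{D-1},$$
where $C$ depends only on $D$, $m$ and the base.

3. For every assessment rule, including randomized rules that know the probabilities, there are trees with arbitrarily small $r>0$ on which $\hat r\ge c\,r(\ln(e/r))^{D-1}$ with probability at least $0.98$. Here $c>0$ depends only on $D$.

Thus the first decision costs a constant factor, and each further decision costs one logarithmic factor. The optimal rate is attained by a decision maker who never uses a numerical probability.

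The paper is organized as follows. Section 2 reviews qualitative utility. Section 3 proves the first two results and gives a weaker bound for finite records and Markov decision processes. Section 4 proves the lower bound. Section 5 compares qualitative and quantitative values. Section 6 discusses related work, and Section 7 concludes.

## 2 Disbelief Functions and Qualitative Utility

A *disbelief potential* on a finite set of outcomes gives each outcome $i$ a degree $\delta_i\in\{0,1,\ldots,\infty\}$, with $\min_i\delta_i=0$. The degree of a set of outcomes is the least degree of its members. Degrees add along a sequence of chance moves.

In the theory of [11], a prize or lottery is indifferent to a standard lottery. This lottery yields the best prize with disbelief $x$ and the worst prize with disbelief $y$, where $\min(x,y)=0$. Preference is represented by the *qualitative utility* $U=y-x$. A lottery that leads with disbelief $\delta_i$ to the pair $(x_i,y_i)$ has the pair
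$$x=\min_i(\delta_i+x_i),\qquad y=\min_i(\delta_i+y_i).\tag{1}$$

Fix an integer base $b\ge2$, and write
$$G=b^{-x},\qquad R=b^{-y}.$$
Then $\max(G,R)=1$ and $U=\log_b(G/R)$, and Equation 1 becomes
$$G=\max_i b^{-\delta_i}G_i,\qquad R=\max_i b^{-\delta_i}R_i.\tag{2}$$
Among several options, one with the largest $U$ has both the largest $G$ and the smallest $R$.

To compare the two theories, we must relate their scales for prizes. Let a prize have von Neumann–Morgenstern utility $u\in[0,1]$, and put $r=1-u$. We assume that its qualitative utility is a fixed integer within distance $1$ of $\log_b(u/r)$. The best prize ($u=1$) has $U=\infty$, and the worst ($u=0$) has $U=-\infty$. Since $G=\min(1,b^U)$ and $u\le\min(1,u/r)\le2u$, and symmetrically for $R$, every prize satisfies
$$u/b\le G\le2bu,\qquad r/b\le R\le2br.\tag{3}$$

## 3 Spohnian Decision Trees and Their Plans

A *decision tree of depth $D$* is a finite tree in which every path consists of $D+1$ chance nodes alternating with $D$ decision nodes, followed by a leaf. In particular, the root is a chance node. The branches of a chance node carry positive probabilities $p_i$, and their number is unrestricted. A decision node has at most $m$ options. Each leaf carries a prize. The *depth* of a chance node is the depth of the subtree rooted at it.

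Any finite tree with at most $D$ decisions on each path can be put in this form by merging consecutive chance nodes and inserting nodes with one branch. The merging is done before disbeliefs are assigned.

A *plan* selects one option at every decision node. For a node $v$, let $u(v)$ be the optimal expected utility from $v$, and let $r(v)=1-u(v)$.

An *assessment rule* receives the tree and its probabilities, but not its prizes. It returns, possibly at random, a disbelief potential for each chance node and a tie-breaking order for each decision node. The tree is then *folded back*: we apply Equation 1 at each chance node and select an option of largest $U$ at each decision node. This produces values $U(v)$, $G(v)$, $R(v)$ and a plan. Let $\hat r(v)$ be the risk of this plan from $v$ under the true probabilities. We omit $v$ when it is clear.

The requirement that a rule not see the prizes is the usual separation of belief from desire. For deterministic rules it leads to a form of the lottery paradox [17].

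**Proposition 1** *For every deterministic assessment rule and every $n\ge2$, there is a tree of depth $1$ with $r=1/n$ and $\hat r=1-1/n$.*

**Proof:** Take a single decision between two options, each with $n$ equally likely leaves. Each option has a leaf of disbelief $0$. In the option that wins ties, put the best prize on that leaf and the worst prize elsewhere. Then $x=0$, so $U\ge0$. In the other option, put the worst prize on that leaf and the best prize elsewhere. Then $y=0$, so $U\le0$. The first option is selected. ∎

Proposition 1 applies to counting leading zeros, however the counts are normalized. We use the following rule instead.

**Definition 1 (Waiting-time rule)** *At each chance node, take a record $\omega_1,\omega_2,\ldots$ of independent outcomes drawn from the node's probabilities. Records at different nodes are independent. Set*
$$\delta_i=\lfloor\log_b\tau_i\rfloor,\qquad\text{where }\tau_i=\min\{s:\omega_s=i\}.$$
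*Ties between options are broken by an order fixed in advance.*

The first outcome in the record has degree $0$, so $\delta$ is a disbelief potential. If the record is read backward in time, $\delta_i$ is the order of magnitude of how long ago outcome $i$ last occurred.

All degrees are finite almost surely. Induction from the leaves therefore shows that $R=0$ if and only if $r=0$, that $G=0$ if and only if $u=0$, and that $R=0$ implies $\hat r=0$.

We write $\Lambda(s)=\ln(e/s)$ for $0<s\le1$. Define $\varphi(0)=0$, $\varphi(s)=s\Lambda(s)$ on $(0,1]$, and $\varphi(s)=1$ for $s>1$. Let $\varphi_d$ be the $d$-fold iterate of $\varphi$, with $\varphi_0$ the identity. These functions are concave and nondecreasing. For $a\ge1$ and $0<s\le1$,
$$\varphi(as)\le a\varphi(s),\qquad s\le\varphi_d(s)\le s\Lambda(s)^d.\tag{4}$$
The first inequality follows from concavity. The others follow by induction, since $\Lambda$ is decreasing and at least $1$.

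The first lemma compares Equation 2 with an ordinary expectation at one chance node.

**Lemma 1** *Assess a chance node by the waiting-time rule. For fixed $a_i\in[0,1]$, put $S=\sum_ip_ia_i$ and $Y=\max_ib^{-\delta_i}a_i$. For every $t>0$,*
$$\mathbb P(Y\ge t)\le bS/t,\tag{5}$$
$$\mathbb P(Y\le t)\le e^{1-S/t}.\tag{6}$$
*Consequently $\mathbb EY\le b\varphi(S)$. If $S>0$, then also*
$$\mathbb E[S/Y]\le2,\qquad\mathbb P(S/3<Y<4bS)\ge1/2.$$

**Proof:** We have $1/\tau_i\le b^{-\delta_i}<b/\tau_i$ and $\max_ia_i/\tau_i=\sup_sa_{\omega_s}/s$.

If $Y\ge t$, then $a_{\omega_s}\ge st/b$ for some $s$. Hence
$$\mathbb P(Y\ge t)\le\sum_{s\ge1}\mathbb P(ba_{\omega_1}/t\ge s)\le bS/t.$$

If $Y\le t$, then $a_{\omega_s}\le st$ for every $s$. Hence
$$\mathbb P(Y\le t)\le\exp\Big(-\sum_{s\ge1}\mathbb P(a_{\omega_1}/t>s)\Big)\le e^{1-S/t},$$
because at least $a/t-1$ positive integers are smaller than $a/t$.

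Since $Y\le1$, Equation 5 gives $\mathbb EY\le b\int_0^1\min(1,S/t)\,dt=b\varphi(S)$. Equation 6 gives $\mathbb E[S/Y]\le\int_0^\infty\min(1,e^{1-s})\,ds=2$. The last probability in the statement is at least $1-e^{-2}-1/4>1/2$. ∎

From now on, at a chance node with children indexed by $i$, we put
$$S=\sum_ip_iR_i.$$
The node's own record is independent of the $R_i$. So Lemma 1 applies with $Y=R$, conditionally on the records below the node.

**Lemma 2** *Under the waiting-time rule, a chance node of depth $d$ satisfies*
$$\mathbb P(R\ge t)\le\frac{2b^{d+2}\varphi_d(r)}{t}\quad(t>0),\qquad\mathbb E[r/R]\le2b(2m)^d\quad(r>0).$$
*The same bounds hold with $G,u$ in place of $R,r$, provided the first bound is multiplied by $m^d$.*

**Proof:** We show by induction that $\mathbb ES\le2b^{d+1}\varphi_d(r)$. The first bound then follows from Equation 5. For $d=0$ the claim follows from Equation 3.

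Suppose the claim holds at depth $d$. By Lemma 1, Jensen's inequality and Equation 4, a chance node of depth $d$ satisfies
$$\mathbb ER\le b\varphi(\mathbb ES)\le2b^{d+2}\varphi_{d+1}(r).$$
The same bound holds at a decision node directly above, because its $R$ is at most that of a quantitatively optimal option. Averaging over branches and using the concavity of $\varphi_{d+1}$ gives the claim at depth $d+1$. For $G$, we bound the maximum over options by their sum. This costs a factor $m$ at each decision node.

For the second bound, we have $r/R\le b$ at a leaf. At a decision node with options $a$, we have $r/R\le\sum_ar_a/R_a$, so the bound grows by a factor of at most $m$. At a chance node, the convexity of $s\mapsto1/s$ gives
$$\frac rS\le\sum_{i:\,r_i>0}\frac{p_ir_i}{r}\cdot\frac{r_i}{R_i}.$$
By Lemma 1, replacing $S$ by $R$ costs a factor $2$ in expectation. The proof for $u/G$ is the same, except that at a decision node $u/G$ is at most its value at a quantitatively optimal option. ∎

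Lemma 2 concerns the value of the tree and does not control the plan. The plan is selected from exponentially many candidates, using the same records that evaluate it. It might therefore look safe only because its dangers have not been observed. The next lemma bounds this effect independently of the size of the tree.

**Lemma 3** *Under the waiting-time rule, a chance node of depth $d$ satisfies*
$$\mathbb E[\hat r/R]\le2K_d,\qquad K_d=b\,(120eb)^{d+1}m^d,$$
*where $0/0$ is read as $0$.*

**Proof:** Let $h(s)=\min(s,1/s)$, with $h(0)=0$. Say that a node *has constant $K$* if
$$\mathbb E\big[\hat r\,\mathbf 1\{R\le t\}\big]\le K\,t\,\mathbb E\,h(R/t)\quad\text{for all }t>0.\tag{7}$$
We follow this constant from the leaves to the root.

*Leaves.* If $R\le t$, then $t\,h(R/t)=R$. Also $\hat r=r\le bR$. So a leaf has constant $b$.

*Decision nodes.* Suppose every option has constant $K$. For an option $a$, let $t_a$ be the minimum of $t$ and all $R_{a'}$ with $a'\ne a$. Then $t_a$ is independent of the records in the subtree of $a$. If $a$ is selected and $R\le t$, then $R_a\le t_a$. Thus
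$$\hat r\,\mathbf 1\{R\le t\}\le\sum_a\hat r_a\mathbf 1\{R_a\le t_a\}.$$
A term with $t_a=0$ vanishes. To the other terms we apply Equation 7, conditionally on $t_a$. When $t_a$ and $R_a$ are positive,
$$t_a\,h(R_a/t_a)=\min(R_a,\,t_a^2/R_a).$$
This quantity is at most $\min(R_a,t_a)\le R$. It is also at most $t^2/R_a\le t^2/R$. So it is at most $t\,h(R/t)$. When $R_a=0$, the left side is $0$ and the same bound holds. The node therefore has constant $mK$.

*Chance nodes.* Suppose every child has constant $K$. Put $X_i=p_iR_i/t$ and $X=\sum_iX_i=S/t$. The risk $\hat r=\sum_ip_i\hat r_i$ is determined by the records below the node. Equation 6 and the independence of the subtrees give
$$\mathbb E\big[\hat r\,\mathbf 1\{R\le t\}\big]\le e\sum_ip_i\,\mathbb E\big[\hat r_ie^{-X_i}\big]\;\mathbb E\,e^{-(X-X_i)}.$$

Write $e^{-X_i}=\int_0^\infty e^{-s}\mathbf 1\{X_i\le s\}\,ds$, and apply Equation 7 to child $i$ with threshold $st/p_i$. Since $s\,h(X_i/s)\le(1+s^2)h(X_i)$, we get
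$$p_i\,\mathbb E\big[\hat r_ie^{-X_i}\big]\le Kt\int_0^\infty e^{-s}\,\mathbb E\big[s\,h(X_i/s)\big]\,ds\le3Kt\,\mathbb E\,h(X_i).$$
Using independence again,
$$\mathbb E\big[\hat r\,\mathbf 1\{R\le t\}\big]\le3eKt\;\mathbb E\sum_ih(X_i)\,e^{-(X-X_i)}.\tag{8}$$

We claim that the sum in Equation 8 is at most $5h(X)$. If $X\le1$, it is at most $\sum_iX_i=h(X)$. If $X>1$, the terms with $X_i\le X/2$ contribute at most $Xe^{-X/2}\le16e^{-2}/X<3/X$. At most one term remains, and it is at most $1/X_i<2/X$. This proves the claim.

By Lemma 1, given the records below the node and provided $S>0$, the ratio $R/S$ lies between $1/3$ and $4b$ with probability at least $1/2$. On that event $h(R/t)\ge h(X)/(4b)$. Hence $\mathbb E\,h(X)\le8b\,\mathbb E\,h(R/t)$, and the node has constant $120eb\,K$.

It follows that a chance node of depth $d$ has constant $K_d$. Finally, since $\int_0^\infty h(s)\,ds/s=2$,
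$$\mathbb E[\hat r/R]=\int_0^\infty\mathbb E\big[\hat r\,\mathbf 1\{R\le t\}\big]\frac{dt}{t^2}\le K_d\,\mathbb E\int_0^\infty h(R/t)\,\frac{dt}{t}\le2K_d.\qquad∎$$

We can now prove the main guarantee.

**Theorem 1** *Consider a decision tree of depth $D\ge1$ with at most $m$ options at each decision and with fixed prizes satisfying Equation 3. Assess it by the waiting-time rule and fold it back. If $r=0$, then $\hat r=0$ almost surely. Otherwise*
$$\mathbb E\,\hat r\le C\,r\,\big(\ln(e/r)\big)^{D-1},\qquad C=5b^2(330\,b^2m)^D.$$

**Proof:** The case $r=0$ was noted after Definition 1. Put $C_0=1$ and
$$C_D=C_{D-1}+4mb^{D+1}K_{D-1}=C_{D-1}+4b^2(120e\,b^2m)^D.$$
Then $C_D\le C$. By Equation 4, it suffices to prove that $\mathbb E\hat r\le C_D\,\varphi_{D-1}(r)$. We use induction on $D$.

Let $v$ be a decision node directly below the root, and let $*$ be a quantitatively optimal option at $v$. The options of $v$ have depth $D-1$. An option $a$ can be selected only if $R_a\le R_*$, so
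$$\hat r(v)\le\hat r_*+\sum_{a\ne*}\hat r_a\mathbf 1\{R_*\ge R_a\}.$$

We have $\mathbb E\hat r_*\le C_{D-1}\varphi_{D-1}(r(v))$. For $D=1$ this holds because $\hat r_*=r(v)$. For $D>1$ it follows from the induction hypothesis and the inequality $\varphi_{D-2}\le\varphi_{D-1}$ on $[0,1]$.

For $a\ne*$, condition on the subtree of $a$ and apply Lemma 2 to $R_*$. Together with Lemma 3, this gives
$$\mathbb E\big[\hat r_a\mathbf 1\{R_*\ge R_a\}\big]\le2b^{D+1}\varphi_{D-1}(r(v))\;\mathbb E[\hat r_a/R_a]\le4b^{D+1}K_{D-1}\,\varphi_{D-1}(r(v)).$$

Thus $\mathbb E\hat r(v)\le C_D\,\varphi_{D-1}(r(v))$. Averaging over the branches of the root and using the concavity of $\varphi_{D-1}$ completes the induction. ∎

Theorem 1 uses an unbounded record at each node of a tree. A weaker bound holds for finite records, and also when different histories lead to the same node. Define a *decision graph of depth $D$* in the same way as a decision tree, except that a node may have several parents in the preceding layer. This includes finite-horizon Markov decision processes with terminal prizes.

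**Theorem 2** *Consider a decision graph of depth $D\ge1$ with at most $m$ options at each decision and with fixed prizes satisfying Equation 3. Give each chance node one independent record of length $T\ge1$, and put $\delta_i=\lfloor\log_b\min(\tau_i,T)\rfloor$. Then folding back yields*
$$\mathbb E\,\hat r\le C'\,(r+1/T)\,\big(\ln(eT)\,\ln(emT)\big)^D,$$
*where $C'$ depends only on $b$ and $D$.*

**Proof:** A node's record is still independent of the values of its children. At a chance node,
$$R\le b/T+b\sum_{s\le T}R_{\omega_s}/s.$$
So $\mathbb ER\le J(\mathbb ES+1/T)$, where $J=b\ln(eT)$. At each decision node, bound $R$ by its value at a quantitatively optimal option. Induction from Equation 3 then gives, at the root,
$$\mathbb ES\le2b(2J)^D(r+1/T).$$

Put $H=1+\ln(m^DT)$, and call a chance node *bad* if $S>HR$. Truncating the waiting times can only lower the degrees, so Equation 6 remains valid. Each chance node is therefore bad with probability at most $1/(m^DT)$.

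For a chance node of depth $d$, let $\beta$ be the probability, with the records fixed, that the selected plan leads from it to a bad node strictly below it. We claim that
$$\hat r\le bH^dS+\beta.$$
For $d=0$ this follows from Equation 3. Suppose it holds at a node of depth $d$, and let $\beta^+$ be defined like $\beta$ but counting the node itself. Then $\hat r\le bH^{d+1}R+\beta^+$, because either $S\le HR$ or $\beta^+=1$. A decision node inherits $\hat r$, $R$ and $\beta^+$ from its selected option. Averaging over branches proves the claim at depth $d+1$.

Any plan reaches a given node with at most $m^D$ times the probability with which uniformly random choices reach it. The latter probabilities do not depend on the records, and they sum to $1$ in each layer. Hence $\mathbb E\beta\le D/T$ at the root. Since $H\le D\ln(emT)$, the theorem follows. ∎

**Example:** Servicing a Pump.

An operator listens to a pump and then either runs it or services it. Take $b=10$. Running without a breakdown is the best prize, and a breakdown is the worst. Servicing without a breakdown has utility $0.999$, which we rate as $U=3$.

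The pump was quiet at the latest inspection and was last noisy $37$ inspections ago, so these two signals have degrees $0$ and $1$. In each of the four situations below, the latest recorded outcome was no breakdown.

| Signal and action | Occasions since a breakdown | Disbelief in a breakdown | $U$ |
|---|---|---|---|
| quiet, run | 52,000 | 4 | 4 |
| quiet, service | 310,000 | 5 | 3 |
| noisy, run | 16 | 1 | 1 |
| noisy, service | 4,700 | 3 | 3 |

The selected plan is to run a quiet pump and service a noisy one. Its qualitative utility is $\min(0+4,\,1+3)=4$. Here $D=1$, so on average over records this procedure comes within a constant factor of the least risk. The same constant would apply to a sensor with a million possible readings. ∎

## 4 Limits of Qualitative Assessment

One might expect a rule that knows the probabilities, and coordinates its assessments across the tree, to avoid the logarithms in Theorem 1. We show that it cannot. In this section, degrees may be arbitrary numbers in $[0,\infty]$. Only the best and worst prizes are used, so neither the base nor the rating of intermediate prizes matters. A leaf *loses* if it carries the worst prize.

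The idea is to hide a risk $q$ in one of $k^d$ ways. To notice it in most cases, an assessment must give low disbelief to about $k^d/q$ leaves. It then reacts just as strongly to a scattered risk of about $q/k^d$.

Fix $d\ge1$ and a large integer $k$. Put
$$q=2^{-(d+1)k},\qquad n=q^{-4},\qquad M=2^{d+3},\qquad f=100\,M\,2^d\,q/k^d.$$
Let $\mathcal T$ be the tree of depth $d$ in which every chance node has $n$ equally likely branches and every decision node has two options. Number its chance layers $0,\ldots,d$ from the root. We use two random patterns of prizes.

**Pattern A.** Choose a plan $\sigma$ uniformly at random, and independently mark each leaf with probability $f$. A leaf loses if it is marked or if it cannot be reached under $\sigma$.

**Pattern B.** Choose $j_1,\ldots,j_d$ independently and uniformly from $\{1,\ldots,k\}$. Put $j_0=(d+1)k-j_1-\cdots-j_d$, so that $j_0\ge k$. Declare each branch leaving chance layer $l$ *open* with probability $2^{-j_l}$, independently. A leaf loses if all chance branches on its path are open.

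Subscripts $A$ and $B$ denote values at the root under these patterns.

**Lemma 4** *For each $d\ge1$ and all sufficiently large $k$, every fixed assignment of disbelief potentials to $\mathcal T$ has a threshold $t\in[0,\infty]$ such that*
$$\mathbb P\big(U_A\le t\text{ and }0<r_A\le100f\big)\ge0.98,$$
$$\mathbb P\big(U_B\ge t\text{ and }q/2\le r_B\le2q\big)\ge0.97.$$
*Moreover, $\mathbb E\,r_A\le f$.*

**Proof:** Take $k$ large enough that $1/n\le f\le1$ and $2^k\ge100M$. Let $\kappa(z)$ be the sum of the degrees on the path to a leaf $z$. Folding back takes minima of the second coordinate at chance nodes and maxima at decision nodes. So at the root
$$y=\max_{\text{plans}}\;\min\{\kappa(z):z\text{ loses and is reachable under the plan}\},\tag{9}$$
where $\min\emptyset=\infty$.

For a set $Z$ of leaves, let $N_v(Z)$ be the number of its members at or below the node $v$. Define
$$\Phi(Z)=\sum_i\min(fN_i(Z),1),$$
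where $i$ ranges over the children of the root. For the set of all leaves, $\Phi=n\ge M$. Let $t$ be the least value of $\kappa$ for which $\Phi(\{\kappa\le t\})\ge M$. Then $\Phi(\{\kappa<t\})<M$.

*Pattern A.* Let $Z=\{\kappa\le t\}$. Below child $i$, some leaf of $Z$ is marked with probability at least $(1-1/e)\min(fN_i(Z),1)$. Given the marks, any particular leaf is reachable under $\sigma$ with probability $2^{-d}$. The subtrees of different children are independent. So the probability that $\sigma$ reaches no marked leaf of $Z$ is at most
$$\exp\big(-(1-1/e)2^{-d}M\big)<0.01.$$

Suppose $\sigma$ reaches a marked leaf $z\in Z$. Any plan either reaches $z$ or leaves the path to $z$ at a decision node. In the second case it enters a subtree in which every leaf loses. Following branches of degree $0$ there leads to a losing leaf $z'$ with $\kappa(z')\le\kappa(z)$. Hence $r_A>0$, and Equation 9 gives $U_A\le y_A\le t$.

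The risk of $\sigma$ has mean $f$. So $\mathbb E\,r_A\le f$ and $\mathbb P(r_A>100f)\le0.01$. This proves the assertions about pattern A.

*The qualitative value of pattern B.* Now let $Z=\{\kappa<t\}$. Define *exposed* nodes recursively:

- a leaf is exposed if it belongs to $Z$;
- a chance node is exposed if it has an open branch to an exposed child;
- a decision node is exposed if both of its options are exposed.

By Equation 9, $y_B<t$ exactly when the root is exposed.

Let $\pi_v$ be the probability that $v$ is exposed, given $j_1,\ldots,j_d$. If $v$ is a child of a node in chance layer $l$, then $\pi_v$ depends only on $j_{l+1},\ldots,j_d$. We claim that
$$\sum_{j_{l+1},\ldots,j_d}2^{j_{l+1}+\cdots+j_d}\,\pi_v\le2^{d-l}N_v(Z).\tag{10}$$

For $l=d$, the node $v$ is a leaf and the two sides are equal. For $l<d$, it is a decision node. Let $s_a$, for $a=1,2$, be the sum of $\pi$ over the children of its option $a$. These sums do not depend on $j=j_{l+1}$. Independence and the union bound give
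$$\pi_v\le\min(1,2^{-j}s_1)\min(1,2^{-j}s_2)\le\tfrac12\sum_{a=1}^2\min(1,2^{-j}s_a)^2.$$
For every $s>0$,
$$\sum_{j\in\mathbb Z}2^j\min(1,2^{-j}s)^2=\sum_{2^j\le s}2^j+s^2\sum_{2^j>s}2^{-j}\le4s.$$
Therefore $\sum_j2^j\pi_v\le2(s_1+s_2)$. Multiplying by $2^{j_{l+2}+\cdots+j_d}$ and summing proves Equation 10 by downward induction on $l$.

Since $2^{-j_0}=q\,2^{j_1+\cdots+j_d}$, Equation 10 shows that root branch $i$ is open and leads to an exposed child with probability at most $qk^{-d}2^dN_i(Z)$. This probability is also at most $2^{-k}$. By the choice of $f$ and $k$, it is at most
$$\min(fN_i(Z),1)/(100M).$$
Summing over $i$ gives $\mathbb P(y_B<t)\le\Phi(Z)/(100M)<0.01$.

Fix a root branch of degree $0$. With probability at least $1-2^{-k}\ge0.99$ it is not open, and then $x_B=0$. So $U_B=y_B\ge t$ with probability at least $0.98$.

*The risk of pattern B.* Condition on $j_1,\ldots,j_d$. For a chance node in layer $l$, consider the optimal risk it would have if all branches above it were open, and let $\mu_l$ be the mean of this risk. The risk is an average of $n$ independent variables in $[0,1]$, so its mean absolute deviation is at most $n^{-1/2}=q^2$. The minimum of two independent copies therefore has mean between $\mu_l-q^2$ and $\mu_l$. It follows that $\mu_d=2^{-j_d}$ and
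$$2^{-j_l}(\mu_{l+1}-q^2)\le\mu_l\le2^{-j_l}\mu_{l+1}\qquad(l<d).$$
Hence $q-dq^2\le\mu_0\le q$, and $\mathbb E|r_B-q|\le(d+1)q^2$. By Markov's inequality, $q/2\le r_B\le2q$ with probability at least $0.99$ when $k$ is large. ∎

**Theorem 3** *For every $D\ge2$ there is a constant $c>0$ with the following property. For every assessment rule and every $\varepsilon>0$, there is a decision tree of depth $D$, with two options at each decision and only the best and worst prizes, such that $0<r<\varepsilon$ and*
$$\mathbb P\Big(\hat r\ge c\,r\,\big(\ln(e/r)\big)^{D-1}\Big)\ge0.98.$$

**Proof:** Take $d=D-1$ and $k$ large. Let the root have $n$ equally likely branches, each leading to a decision between two copies of $\mathcal T$. Independently at each of these decisions, use a fair coin to give pattern A to one copy and pattern B to the other. This distribution of prizes does not depend on the assessment.

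First fix the disbeliefs and the tie-breaking orders. Each copy of $\mathcal T$ has a threshold from Lemma 4. At each of the $n$ decisions, call the copy with the larger threshold *favored*. If the thresholds are equal, the favored copy is the one that wins ties.

With probability at least $0.95/2$, pattern B falls on the favored copy and both events of Lemma 4 occur. In that case the copy with pattern B is selected, so the selected plan has risk at least $q/2$ from this decision. The optimal risk from this decision is also positive.

These events are independent across the $n$ decisions. For large $k$, Chebyshev's inequality shows that at least $0.4n$ of them occur with probability at least $0.99$. Then $\hat r\ge q/5$ and $r>0$. Always choosing the copy with pattern A shows that $\mathbb E\,r\le f$, so $r\le100f$ with probability at least $0.99$. Therefore
$$\mathbb P\big(\hat r\ge q/5\text{ and }0<r\le100f\big)\ge0.98.$$

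This holds for every fixed assessment, and hence for a random one. By averaging, there is one fixed assignment of prizes for which the event has probability at least $0.98$ over the assessment.

For this assignment, $n^{-(D+1)}\le r\le100f$. The lower bound holds because a plan of positive risk reaches at least one losing leaf. Hence $\Lambda(r)\le c_1k$. On the event above,
$$\hat r/r\ge q/(500f)=c_2k^{D-1}.$$
Here $c_1$ and $c_2$ are positive and depend only on $D$. Finally, $100f<\varepsilon$ for large $k$. ∎

For $D=1$ the corresponding statement is simply $\hat r\ge r$. So Theorems 1 and 3 determine the optimal exponent at every depth.

## 5 Qualitative vs. Quantitative Values

We now return to the claim that qualitative utility is an order-of-magnitude approximation of expected utility. The quantity to compare with $U$ is the log-odds of the optimal expected utility,
$$\lambda=\log_b(u/r).$$

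**Theorem 4** *(a) For every $\eta>0$ there is a constant $C''$, depending only on $\eta$, $b$, $m$ and $D$, with the following property. Under the waiting-time rule, every tree of depth $D\ge0$ with at most $m$ options at each decision, prizes satisfying Equation 3, and $0<r<1$ has*
$$-D\log_b\Lambda(r)-C''\;\le\;U-\lambda\;\le\;D\log_b\Lambda(u)+C''$$
*with probability at least $1-\eta$.*

*(b) For every $D\ge1$ there is a constant $c'$, depending only on $b$ and $D$, with the following property. For every assessment rule and every $\varepsilon>0$, some tree of depth $D$ with two options at each decision admits two assignments of prizes, $A$ and $B$, such that $0<r_A<r_B<\varepsilon$ and*
$$\lambda_A-\lambda_B\ge D\log_b\Lambda(r_A)-c',\qquad\text{yet}\qquad\mathbb P(U_B\ge U_A)\ge0.95.$$

**Proof:** (a) By Lemma 2, Equation 4 and Markov's inequality, there is a constant $K$, depending only on $\eta$, $b$, $m$ and $D$, such that
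$$r/K\le R\le Kr\Lambda(r)^D,\qquad u/K\le G\le Ku\Lambda(u)^D$$
hold together with probability at least $1-\eta$. Now use $U=\log_b(G/R)$.

(b) Apply Lemma 4 with $d=D$. For every fixed assessment, both events of the lemma hold with probability at least $0.95$. By averaging, there are fixed assignments $A$ and $B$ for which both events hold with probability at least $0.95$ over the assessment.

These assignments satisfy $n^{-(D+1)}\le r_A\le100f$ and $q/2\le r_B\le2q$. For large $k$ we have $r_A<r_B<\varepsilon$, and
$$\lambda_A-\lambda_B\ge\log_b(r_B/r_A)\ge\log_b\big(q/(200f)\big).$$
The right side is $D\log_bk$ minus a constant, and $\Lambda(r_A)$ is at most a constant times $k$. ∎

For a simple lottery, where $D=0$, part (a) says that $U$ is within a constant of $\lambda$ with high probability, whatever the number of outcomes. This is a version of the approximation proposed in [11] that holds at a fixed base.

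For $D\ge1$, suppose $r\le1/2$, so that $\Lambda(u)$ is bounded. Part (a) implies that the waiting-time rule reliably detects an advantage in log-odds of $D\log_b\Lambda(r_A)$ plus a constant. Part (b) shows that no rule reliably detects an advantage of this size minus a constant.

## 6 Related Work

The reading of disbelief degrees as exponents of infinitesimal probabilities is due to Spohn [19] and was developed by Goldszmidt and Pearl [13]. Wilson [22] and Bonet and Pearl [2] built decision calculi on order-of-magnitude semantics. In these theories, agreement with probability is obtained as a parameter tends to zero while the problem stays fixed. In our results the base is fixed, and the bounds hold uniformly over trees of a given depth and number of options.

The closest earlier question is that of Darwiche and Goldszmidt [4]. They converted a probabilistic network into a kappa network at several finite bases, compared the resulting diagnoses, and analyzed the discrepancies in chains and forks. Henrion et al. [15] made a related experimental comparison. Both studies concern inference and use deterministic conversions. We know of no earlier worst-case bound on the true risk of a Spohnian plan that is independent of the number of outcomes.

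Spohn [20] has proposed a modification of the Giang–Shenoy theory, and Schipper [18] has used min-plus expectations to study agreement and betting. Fargier and Sabbadin [9] show that possibilistic criteria can be refined by expected utility with specially constructed probabilities. They start from the qualitative model, whereas we start from arbitrary probabilities.

Backward induction is known to apply to the pessimistic utility of Dubois and Prade [5] and to binary possibilistic utility [12]; see [8]. Our lower bound covers these criteria too. After the possibility scale is reversed, they combine degrees along a path by maximum instead of addition. The proofs of Lemma 4 and Theorem 3 are unchanged with this definition of $\kappa$, and with $y$ in place of $U$ in the pessimistic case. The argument does not cover lexicographic refinements that count outcomes.

Several of our tools have precedents. Elias [6] used the logarithm of a recurrence time in place of a negative log-probability in coding. Estimating a sum by a random maximum underlies probabilistic counting [10, 3], precision sampling [1], and methods that compute partition functions by optimization [14, 7]. Lemma 1 is an instance of that idea. The averaging in Section 4 is Yao's principle [23], and hard instances spread over many scales also occur in lower bounds for oblivious embeddings [21]. The new steps here concern nested decisions. They are Equation 7, which is preserved at both chance and decision nodes, and the counting argument in Lemma 4.

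Finally, sparse sampling [16] also gives planning guarantees that do not depend on the number of states. It averages numerical values and bounds an additive error. Folding back uses only the operations of Spohn's calculus and comparisons, and Theorem 1 bounds the ratio of risks, however small the optimal risk is.

## 7 Summary and Conclusions

We have measured the cost of maximizing qualitative expected utility in decision trees of fixed depth $D$ with a bounded number of options at each decision. When beliefs are assessed without seeing the prizes, the best worst-case ratio of achieved risk to optimal risk has order $(\ln(e/r))^{D-1}$. The waiting-time rule attains this order. No rule improves it, and deterministic rules can fail almost completely.

The results have limitations. The constants are large and grow exponentially with $D$, so Theorem 1 is informative only for small risks. The guarantee is an average over records for each fixed assignment of prizes, and Proposition 1 shows that no single assessment can serve all assignments at once. We do not know whether the exponents in Theorem 2 are optimal.

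Within these limits, the results give a quantitative basis for the compromise proposed by Giang and Shenoy. A decision maker who remembers only roughly how long ago each outcome last occurred can keep rare losses within a polylogarithmic factor of what a fully informed Bayesian achieves.
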